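\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\DP}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{A note on the number of blow up areas\\ of randomly switched planar systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We take the two stable planar spirals studied by Lagasquie and let an arbitrary irreducible Markov chain with $N$ states, run at speed $\beta$, decide which one is followed. A blow up area is a maximal interval of speeds on which the Lyapunov exponent is positive. Fix the matrices, and fix $\eps>0$ below the largest growth rate of a deterministic control. We prove that the largest possible number of areas in which the exponent reaches $\eps$ is of order $\eps^{-1}\log N$ as $N\to\infty$. Any number of such areas can thus be obtained, but at an exponential cost in states. The proof uses a conservation law for the integral of the undamped exponent with respect to $\log\beta$. For arbitrary real $2\times2$ matrices of norm at most one, we also show that the total variation of the exponent between $\beta$ and $2\beta$ is $O(\log N)$, and that this order is optimal.
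\end{abstract}

\section{Introduction}

A linear differential equation whose matrix is chosen by a Markov chain is one of the simplest piecewise deterministic Markov processes. Its stability depends on the speed of the chain in a complicated way. Two stable planar systems can produce a blow up when the switching is fast \cite{blmz}, or only when it is neither fast nor slow \cite{lmr}. Lawley, Mattingly and Reed \cite{lmr} also obtain $k$ separate ranges of unstable speeds, with block diagonal matrices of size $2k$.

Lagasquie \cite{lag} looks for such an alternation in the plane. For $a>0$ and $b>1$, he uses the matrices $A_0=-a\Id+B_0$ and $A_1=-a\Id+B_1$, where
\[
B_0=\begin{pmatrix}0&b\\-\frac1b&0\end{pmatrix}
\quad\text{and}\quad
B_1=\begin{pmatrix}0&\frac1b\\-b&0\end{pmatrix}.
\]
With a two-state chain, his computations show a single range of unstable speeds. He then keeps the matrices and enlarges the chain to a ring of $2n$ states, so that the waiting times follow a Gamma law, and he observes a second range numerically for $n=50$. This suggests a question that does not seem to have been asked: \emph{when the matrices are fixed, how many states does the chain need in order to produce $k$ ranges of unstable speeds?} It is not even clear that every $k$ is possible, since the periodic control that the Gamma times imitate has only finitely many such ranges.

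We call \emph{clock} an irreducible Markov generator $Q$ on a set $E$ of $N\geq2$ states, together with a labelling $\ell:E\to\{0,1\}$. We denote its invariant law by $p$ and put $u=p(\ell=1)$. For $\beta>0$, let $(\xi_t)$ have generator $\beta Q$ and let
\begin{equation}\label{eq:ode}
\dot X_t=A_{\ell(\xi_t)}X_t,\qquad X_0\neq0,\qquad
\chi(\beta)=\lim_{t\to\infty}\frac1t\log\|X_t\|\quad\text{a.s.}
\end{equation}
We will see that this limit exists, is deterministic and does not depend on the initial condition. A \emph{blow up area} is a connected component of $\{\beta:\chi(\beta)>0\}$, and its \emph{height} is the maximum of $\chi$ on it. Let $K_N(\eps)$ be the largest number of areas of height at least $\eps$ among all clocks with $N$ states. Finally, let $a_*=a_*(b)>0$ be the maximal exponential growth rate of $\dot x=B_{v_t}x$ over deterministic controls $v$. See \cite{bbm} for the deterministic theory.

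Our main result is the following.

\begin{thm}\label{th:main}
Let $b>1$, $a>0$ and $\eps>0$.
\begin{enumerate}
\item[(i)] We have $\displaystyle\limsup_{N\to\infty}\frac{K_N(\eps)}{\log N}\leq\frac{(b-1/b)^2}{16\,a\,\eps}$.
\item[(ii)] If $a+\eps<q<a_*$, then $\displaystyle\liminf_{N\to\infty}\frac{K_N(\eps)}{\log N}\geq\frac{c_0}{\eps}$, where $c_0>0$ depends only on $b$ and $q$. This bound is achieved by rings with a constant jump rate.
\item[(iii)] If $a+\eps\geq a_*$, then $K_N(\eps)=0$ for every $N$.
\end{enumerate}
\end{thm}

Thus, for fixed $a$, $b$, $\eps$ with $a+\eps<a_*$, the least number of states giving $k$ areas of height at least $\eps$ is $e^{\Theta(k)}$. The condition on the height cannot be removed: letting $\eps\to0$ in (ii) shows that, for $a<a_*$, the largest number of areas of all heights is not $O(\log N)$. We do not determine the best constants, nor whether $K_N(\eps)/\log N$ converges. Item (iii) follows from \cite{cmms} and is included for completeness.

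The upper bound comes from two facts valid for every clock. First, the integral of $\chi+a$ with respect to $\log\beta$ depends on the clock only through $u$. For instance, it is the same for the symmetric two-state chain and for all the Gamma clocks of \cite{lag}. Second, the heights share a budget of order $\log N$.

\begin{thm}\label{th:sum}
Let $a>0$ and $b>1$. Consider a clock with $N$ states and put $\omega=\sqrt{1+u(1-u)(b-1/b)^2}$.
\begin{enumerate}
\item[(i)] We have $\chi\geq-a$ and $\displaystyle\int_0^\infty(\chi(\beta)+a)\frac{d\beta}{\beta}=\frac\pi2(\omega-1)$.
\item[(ii)] For $0<\eta<\min(1,a/b)$, the sum of the heights of all the blow up areas is at most
\[
\frac{(\omega^2-1)\log N+C}{4(a-b\eta)},
\]
where $C$ depends only on $b$ and $\eta$.
\end{enumerate}
\end{thm}

In Section 2 we extend the exponent to complex speeds. We prove Theorem \ref{th:sum} and Theorem \ref{th:main}(i) in Section 3. In Section 4 we build a periodic control that is stable at many closely spaced speeds, and in Section 5 we imitate it with a ring.

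The last section shows that, on a bounded range of $\log\beta$, the logarithmic bound does not depend on the choice of the two spirals.

\begin{thm}\label{th:gen}
There is an absolute constant $C$ with the following property. Let $Q$ be an irreducible generator on a set $E$ of $N\geq2$ states, and let $(M_j)_{j\in E}$ be real $2\times2$ matrices of norm at most $1$. Let $\chi(\beta)$ be the top Lyapunov exponent of $\dot X_t=M_{\xi_t}X_t$, where $(\xi_t)$ has generator $\beta Q$. Then the total variation of $\chi$ on any interval $[\beta_0,2\beta_0]$ is at most $C\log N$. The order $\log N$ cannot be improved.
\end{thm}

Several of our tools come from other subjects. Theorem \ref{th:sum}(i) is a sum rule of Kramers--Kronig type. Such relations are known for waves in layered media \cite{norris,mp}, where $1/\beta$ plays the role of the frequency, and related quadratic identities hold for periodic operators \cite{kk}. Treating the exponent and the rotation number as conjugate functions goes back to Thouless \cite{thouless} and to Johnson and Moser \cite{jm}. We use subharmonicity as in \cite{cs,gs}. The sector of Lemma \ref{lem:sector} is due to Dmitriev and Dynkin \cite{dd} for eigenvalues; see \cite{oik,jia} for the approach by cycles. The logarithm comes from the proof of Zygmund's $L\log L$ inequality \cite[Chapter VII]{zyg}. To our knowledge, the growth of the number of blow up areas with the number of states had not been estimated before, from above or from below.

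\section{The angular process at complex speeds}

Put $c=\frac12(b+\frac1b)$, $s=\frac12(b-\frac1b)$ and $\sigma=1-2\ell$. Thus $c^2-s^2=1$ and $c\pm s=b^{\pm1}$. Writing $X_t=R_t(\sin\Theta_t,\cos\Theta_t)$, Equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:polar}
\dot\Theta_t+i\Big(\frac{\dot R_t}{R_t}+a\Big)=c+s\,\sigma(\xi_t)\,e^{2i\Theta_t}.
\end{equation}
We equip $L^2(p)$ with $\DP{f,g}=\sum_jp_jf(j)\overline{g(j)}$ and denote by $L$ the adjoint of $-Q$. The kernel of $L$ consists of the constants, and $\DP{Lf,1}=0$ for all $f$.

\begin{lem}\label{lem:sector}
For every $f$, the number $\DP{Lf,f}$ lies in the closed sector $|\arg z|\leq\frac\pi2-\frac\pi N$.
\end{lem}

\begin{proof}
We have $\DP{Lf,f}=\sum_{j\neq j'}p_jQ_{jj'}f(j)\big(\overline{f(j)}-\overline{f(j')}\big)$. The flow $(p_jQ_{jj'})$ is divergence free, so it is a nonnegative combination of flows around simple cycles. By the discrete Fourier transform, a cycle of length $n\leq N$ contributes a nonnegative combination of the numbers $1-e^{2i\pi l/n}$, $1\leq l<n$. All of them lie in the sector.
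\end{proof}

Let $\mathcal H$ be the space of square summable sequences $(f_k)_{k\geq1}$ of elements of $L^2(p)$. With the convention $f_0=0$, define two bounded operators and a vector by
\[
(Jf)_k=cf_k+\frac{s\sigma}{2}(f_{k+1}+f_{k-1}),\qquad (Df)_k=\frac{Lf_k}{2k},\qquad\tilde\sigma=(\sigma,0,0,\dots).
\]
The operator $J$ is self-adjoint and $J\geq c-s=1/b$. For $\zeta=x+iy$, we set
\[
F(\zeta)=c-\frac{s^2}{2}\DP{(J+ie^{-\zeta}D)^{-1}\tilde\sigma,\tilde\sigma}=\rho_y(x)+i\gamma_y(x),
\]
with $\rho_y$ and $\gamma_y$ real. Equivalently, $F(\zeta)=c+s\DP{m_1,\sigma}$, where $m$ is the square summable solution, for $\beta=e^{-\zeta}$, of
\begin{equation}\label{eq:rec}
m_0=1,\qquad cm_k+\frac{s\sigma}{2}(m_{k+1}+m_{k-1})+\frac{i\beta}{2k}Lm_k=0\quad(k\geq1).
\end{equation}

\begin{lem}\label{lem:F}
The function $F$ is well defined and holomorphic on the strip $-\frac\pi N<y<\pi+\frac\pi N$, and $F(x+i\pi-iy)=\overline{F(x+iy)}$. On each closed substrip, it is bounded and tends uniformly to $1$ as $x\to+\infty$ and to $\omega$ as $x\to-\infty$. Moreover $\gamma_y\geq0$ for $|y|<\frac\pi N$.
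\end{lem}

\begin{proof}
Let $\beta=e^{-\zeta}$. By Lemma \ref{lem:sector}, the number $i\beta\DP{Df,f}$ vanishes or has its argument in $[\frac\pi N-y,\pi-\frac\pi N-y]\subset(-\pi,\pi)$. Since $\DP{Jf,f}\geq\|f\|^2/b$, on each closed substrip there is $\kappa>0$ such that $|\DP{(J+i\beta D)f,f}|\geq\kappa\|f\|^2$. Hence $J+i\beta D$ has an inverse of norm at most $1/\kappa$, and $F$ is bounded and holomorphic. The symmetry holds because $J$, $D$ and $\tilde\sigma$ are real. With $f=(J+i\beta D)^{-1}\tilde\sigma$, we have $\Im F=\frac{s^2}{2}\Re(\beta\DP{Df,f})$, which is nonnegative for $|y|<\pi/N$.

For $t\in[-1,1]$, consider the scalar recurrence $m_0=1$, $cm_k+\frac{st}2(m_{k+1}+m_{k-1})=0$. Its only square summable solution is geometric and satisfies $c+stm_1=\sqrt{c^2-s^2t^2}$. At $\beta=0$, Equation \eqref{eq:rec} splits into such recurrences with $t=\pm1$, so $F\to1$ as $x\to+\infty$.

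As $x\to-\infty$, the solution $m$ stays bounded in $\mathcal H$ and $Dm\to0$. Any coordinatewise limit point is therefore a square summable sequence of constant functions. Averaging \eqref{eq:rec} against $p$ removes the term in $L$, so the limit point solves the scalar recurrence with $t=1-2u$. Hence $F\to\sqrt{c^2-s^2(1-2u)^2}=\omega$.
\end{proof}

\begin{prop}\label{prop:chi}
Let $\beta=e^{-x}$. For every initial condition, almost surely,
\[
\frac{\Theta_t}{t}\to\rho_0(x)\qquad\text{and}\qquad\frac{\log R_t}{t}\to\chi(\beta)=\gamma_0(x)-a.
\]
Moreover $|F(x)-c|\leq s$ and $\rho_0+\rho_0'\geq0$.
\end{prop}

\begin{proof}
The process $(\Theta_t\bmod\pi,\xi_t)$ is Feller on a compact space, so it has an invariant law. Under such a law, put $m_k(j)=\dE[e^{2ik\Theta}\mid\xi=j]$. Applying the generator to $e^{2ik\Theta}\mathbf 1_{\xi=j}$ and dividing by $2ikp_j$ gives \eqref{eq:rec}.

Choose $\lambda\in(s/c,1)$. For large $k$ we have $\|(c+\frac{i\beta}{2k}L)^{-1}\|\leq\lambda/s$, so $\|m_k\|\leq\lambda\max(\|m_{k-1}\|,\|m_{k+1}\|)$. Since $\|m_k\|\leq1$, the sequence $\sup_{l\geq k}\|m_l\|$ decays geometrically. Thus $m$ is the square summable solution of \eqref{eq:rec}, and the invariant law is unique. Time averages of continuous functions then converge almost surely from every initial condition. By \eqref{eq:polar}, the two limits follow from
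\[
c+s\,\dE[\sigma(\xi)e^{2i\Theta}]=F(x),
\]
and so does the bound on $|F(x)-c|$.

In the time scale in which the chain has generator $Q$, the angle solves $\dot\Theta=e^x(c+s\sigma\cos2\Theta)$. The right-hand side increases with $x$. By comparison of solutions, $e^x\rho_0(x)$ is nondecreasing, which is the last claim.
\end{proof}

\section{A conservation law and the upper bound}

Let $G=F+F'$. Both $F$ and $G$ are bounded on the strip $0\leq y\leq\pi$, and their values on its two edges are conjugate. The maximum principle for bounded functions on a strip and Proposition \ref{prop:chi} give
\begin{equation}\label{eq:max}
|F|\leq b,\qquad|\gamma_y|\leq s,\qquad\Re G\geq0\qquad(0\leq y\leq\pi).
\end{equation}
Since $\gamma_0\geq0$ and $\gamma_{\pi/2}=0$, it also gives $\gamma_y=-\gamma_{\pi-y}\geq0$ for $0\leq y\leq\pi/2$.

\begin{lem}\label{lem:int}
For $0\leq y\leq\pi/2$,
\[
\int_\dR\gamma_y\,dx=\Big(\frac\pi2-y\Big)(\omega-1)
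\qquad\text{and}\qquad
\int_\dR\gamma_y\,(\rho_0+\rho_0')\,dx\leq\frac\pi4(\omega^2-1).
\]
\end{lem}

\begin{proof}
Let $H$ be holomorphic on the closed strip between $\dR$ and $\dR+it$. Suppose that it is real on $\dR+it$ and has uniform real limits $H(\pm\infty)$. Cauchy's theorem on long rectangles gives
\begin{equation}\label{eq:cauchy}
\lim_{T\to\infty}\int_{-T}^T\Im H(x)\,dx=t\,\big(H(-\infty)-H(+\infty)\big).
\end{equation}
Taking $H(\zeta)=F(\zeta+iy)$ and $t=\frac\pi2-y$ proves the first formula, because $\gamma_y\geq0$.

Next apply \eqref{eq:cauchy} to $F(\zeta+iy)F(\zeta)$ with $t=(\pi-y)/2$, and to $F(\zeta+iy)F(\zeta+i\pi)$ with $t=-y/2$. In both cases the two factors are conjugate on $\dR+it$. Since $F(x)+F(x+i\pi)=2\rho_0(x)$, the half sum of the two identities is
\[
\int\gamma_y\rho_0\,dx=\frac{\pi-2y}{4}(\omega^2-1).
\]

It remains to show that $\int\gamma_y\rho_0'\,dx\leq0$. The Poisson formula for the strip of width $\pi/2$ reads, in Fourier variables,
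\[
\widehat{\gamma_t}(k)=\frac{\sinh(k(\pi/2-t))}{\sinh(k\pi/2)}\,\widehat{\gamma_0}(k),\qquad0\leq t\leq\frac\pi2.
\]
This multiplier is nonnegative and decreases with $t$. By Parseval's identity, $t\mapsto\int\gamma_y\gamma_t\,dx$ is nonincreasing. Its derivative at $0$ is $\int\gamma_y\rho_0'\,dx$, by the Cauchy--Riemann equations and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sum}]
Item (i) follows from $\gamma_0\geq0$ and from Lemma \ref{lem:int} with $y=0$. In the proof of (ii), $C$ denotes constants that depend only on $b$ and $\eta$. We use the standard estimate
\begin{equation}\label{eq:grad}
|F'(\zeta)|\leq\frac1{\pi r}\int_0^{2\pi}|\Im F(\zeta+re^{it})|\,dt.
\end{equation}
For real $\zeta$ and $r<\pi/N$, the function $\Im F$ is nonnegative on the circle. The mean value property then gives $|F'|\leq\frac{2N}\pi\gamma_0\leq Ns$ on $\dR$. Hence $|G|\leq b+Ns\leq bN$ on $\dR$.

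If $w=X+iY$ with $X>0$, then
\[
\Re(w\log w)=X\log|w|-\frac\pi2|Y|+|Y|\arctan\frac{X}{|Y|}\leq X(1+\log|w|)-\frac\pi2|Y|.
\]
This extends to $X=0$ by continuity. We take $w=G(x)$, multiply by $\gamma_\eta(x)$ and integrate. By Lemma \ref{lem:int},
\begin{equation}\label{eq:zyg}
\frac\pi2\int\gamma_\eta\,|\gamma_0+\gamma_0'|\,dx\leq\frac\pi4(\omega^2-1)(1+\log(bN))+\Big|\int\gamma_\eta\,G\log G\,dx\Big|.
\end{equation}

We now bound the last term independently of the clock. On $\dR$, the weight $\gamma_\eta$ coincides with the holomorphic function
\[
\psi(\zeta)=\frac1{2i}\big(F(\zeta+i\eta)-F(\zeta+i\pi-i\eta)\big),\qquad0\leq y\leq\frac\eta2,
\]
which tends to $0$ as $x\to\pm\infty$. Since $\Re G\geq0$ and $G\to1$ as $x\to+\infty$, we have $\Re G>0$ for $0<y<\pi$. So $G\log G$ is holomorphic there, and it is bounded and continuous up to the boundary. We may therefore move the integral of $\psi\,G\log G$ to the line $y=\eta/2$.

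For $\eta/2\leq y\leq\pi-\eta/2$, we apply \eqref{eq:grad} with $r=\eta/2$. Together with \eqref{eq:max} and Lemma \ref{lem:int}, it gives $|F'(x+iy)|\leq C$ and $\int|F'(x+iy)|\,dx\leq C$. Thus $|G\log G|\leq C$ on the new line, and
\[
\int|\psi(x+i\eta/2)|\,dx\leq\frac12\int_{3\eta/2}^{\pi-\eta/2}\int|F'(x+iy)|\,dx\,dy\leq C.
\]
The last term of \eqref{eq:zyg} is therefore at most $C$. Since also $\int\gamma_\eta\gamma_0\,dx\leq C$, we obtain
\begin{equation}\label{eq:tv}
\int\gamma_\eta\,|\gamma_0'|\,dx\leq\frac{\omega^2-1}{2}\log N+C.
\end{equation}

Finally, $\partial_y\gamma_y=\Re G-\rho_y\geq-b$ by \eqref{eq:max}. Hence $\gamma_\eta\geq a-b\eta$ wherever $\gamma_0>a$. In the variable $x$, each blow up area is a bounded interval at whose ends $\gamma_0=a$, because $\gamma_0\to0$ at infinity. The integral of $|\gamma_0'|$ over this interval is at least twice the height. Item (ii) now follows from \eqref{eq:tv}.
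\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Divide the bound of Theorem \ref{th:sum}(ii) by $\eps$ and use $\omega^2-1\leq(b-1/b)^2/4$. Then let $N\to\infty$, and afterwards $\eta\to0$.
\end{proof}

\begin{rem}
The number of states enters only through Lemma \ref{lem:sector}, which holds with $2$ in place of $N$ if the chain is reversible. For reversible clocks, the sum of the heights is therefore bounded in terms of $a$ and $b$ alone.
\end{rem}

\section{A deterministic control with many stable speeds}

A \emph{control} is a right continuous, piecewise constant function $v$ with values in $\{0,1\}$. For $z\in\dC$, let $\Phi^v_z(t,t')$ be the propagator of $\dot x=zB_{v_t}x$ from time $t'$ to time $t\geq t'$. It has determinant $1$, and a positive $z$ corresponds to the speed $\beta=1/z$. With this notation,
\[
a_*=\lim_{t\to\infty}\frac1t\sup_v\log\|\Phi_1^v(t,0)\|.
\]
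If $v$ has period $T$, let $e^{T\Gamma_v(z)}$ be the spectral radius of $\Phi_z^v(T,0)$. The function $\Gamma_v$ is continuous and nonnegative on $\dC$. Writing $\Phi_z^v(T,0)$ in triangular form in an orthonormal basis, we get, locally uniformly in $z$,
\begin{equation}\label{eq:floquet}
C^{-1}e^{(t-t')\Gamma_v(z)}\leq\|\Phi^v_z(t,t')\|\leq C(1+t-t')e^{(t-t')\Gamma_v(z)}.
\end{equation}

After a positive diagonal change of basis, $e^{tB_0}$ is the clockwise rotation of angle $t$. In this basis, the polar decomposition shows that every $M\in SL_2(\dR)$ admits a $t\in[0,2\pi)$ such that $e^{tB_0}M$ has spectral radius $\|M\|$. Hence $a_*$ is the supremum of $\Gamma_v(1)$ over periodic controls.

The \emph{square wave} of half period $\tau$ spends a time $\tau$ in each mode alternately. Since $e^{tB_j}=\cos t\,\Id+\sin t\,B_j$, its propagator over one period has trace $2-4c^2\sin^2(z\tau)$. For real $z$, this gives
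\begin{equation}\label{eq:square}
\Gamma_v(z)=\frac1\tau\operatorname{arccosh}\max(1,c|\sin z\tau|).
\end{equation}
In particular $a_*>0$.

Our first step is to mix periodic controls so that the growth rate is nearly constant on a fixed interval of speeds.

\begin{lem}\label{lem:flat}
Let $0<q<a_*$. There exist $\delta,\theta\in(0,1)$, depending only on $b$ and $q$, with the following property. For every $\eps>0$, there are periodic controls $v_0,\dots,v_n$ and positive weights with $w_0+\dots+w_n\leq1-\theta$ such that
\[
0\leq\sum_{j=0}^nw_j\Gamma_{v_j}(z)-qz\leq\eps\qquad\text{for }z\in[1,1+\delta].
\]
\end{lem}

\begin{proof}
Choose a periodic $v_0$ with $\Gamma_{v_0}(1)>q$. On $(0,\infty)$, the function $\Gamma_{v_0}$ is bounded. It also vanishes near $0$, where one period turns every direction by an angle in $(0,\pi)$. So $\Gamma_{v_0}(z)/z$ attains its maximum, and after rescaling time in $v_0$ we may assume that it does so at $z=1$. Put
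\[
w_0=\frac{q}{\Gamma_{v_0}(1)},\qquad\theta=\frac{1-w_0}{2},\qquad f_0(z)=w_0\Gamma_{v_0}(z)-qz.
\]
The function $f_0$ is analytic near $1$, where it has the maximum $f_0(1)=0$. For small $\delta$, it is therefore concave on $[1,1+\delta]$, with $-\theta/2\leq f_0'\leq0$.

Let $\alpha=\arcsin(1/c)$. For $t\in[1,1+\delta)$, let $g_t$ be the function \eqref{eq:square} with $\tau=\alpha/t$. It vanishes on $[1,t]$. If $\delta$ is small, then on $(t,1+\delta]$ we have $g_t\leq1$ and
\[
g_t'(z)=\frac{c\cos(\alpha z/t)}{\sqrt{c^2\sin^2(\alpha z/t)-1}}\geq1.
\]
This derivative is decreasing and tends to $+\infty$ as $z\downarrow t$. We fix such a $\delta$.

Put $w=\min(\eps,\theta/2)$ and $t_1=1$. Suppose that $t_j<1+\delta$ and $f_{j-1}$ satisfy the following two conditions, as they do for $j=1$:
\begin{itemize}
\item $0\leq f_{j-1}\leq w$ on $[1,t_j]$, and $f_{j-1}(t_j)=0$;
\item on $[t_j,1+\delta]$, the function $f_{j-1}$ is concave and $(j-1)w-\theta/2\leq f_{j-1}'\leq0$.
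\end{itemize}
Set $f_j=f_{j-1}+wg_{t_j}$. It equals $f_{j-1}$ on $[1,t_j]$. On $(t_j,1+\delta]$ it is concave, at most $w$, positive near $t_j$, and it satisfies $f_j'\geq jw-\theta/2$. If $f_j$ has no zero in $(t_j,1+\delta)$, we stop and put $n=j$. Otherwise let $t_{j+1}$ be its first zero there. By concavity, the two conditions hold at the next rank.

The second condition forces $(j-1)w\leq\theta/2$. So the construction stops, and $nw\leq\theta$. The total weight is $w_0+nw\leq1-\theta$, and $0\leq f_n\leq w\leq\eps$ on $[1,1+\delta]$.
\end{proof}

We now fix $a$, $\eps$, $q$ with $a+\eps<q<a_*$, and put $Z=[1,1+\delta]$. Let $h=\min(q,a+2\eps)$. We multiply the weights of Lemma \ref{lem:flat} by $h/q$, without renaming them. Then $\bar\Gamma=\sum_jw_j\Gamma_{v_j}$ satisfies
\begin{equation}\label{eq:plateau}
a+\eps<h\leq\bar\Gamma(z)/z\leq a+3\eps\qquad(z\in Z).
\end{equation}
Until the end of Section 5, the constants $C$ may depend on all these data.

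For large $P$, let $V$ be the control of period $P$ that follows $v_0$ during a time $w_0P$, then $v_1$ during a time $w_1P$, and so on up to $v_n$. It then stays in mode $0$ for the remaining time, which is at least $\theta P$. This last block acts like the cavity of a Fabry--P\'erot resonator: at regularly recurring speeds, it makes each period undo the previous one.

\begin{lem}\label{lem:dip}
Every closed subinterval of $Z$ of length $\pi/(\theta P)$ contains a point $z$ such that $\Phi^V_z(2P,0)=-\Id$.
\end{lem}

\begin{proof}
We measure angles clockwise, in the basis where $e^{tB_0}$ is a rotation. Let $H_z:\dR\to\dR$ send the initial angle to the angle after one period. This increasing map commutes with the translation by $\pi$. Both flows turn clockwise, so comparison of solutions gives $H_{z'}\geq H_z+(z'-z)\theta P$ for $z'\geq z$.

The translation number of $H_z$ is continuous in $z$, and it thus increases by at least $\pi$ across the subinterval. At some point it belongs to $\frac\pi2+\pi\dZ$. There $\Phi_z^V(P,0)$ is conjugate to a rotation of angle $\pm\pi/2$, and its square is $-\Id$.
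\end{proof}

\section{A ring with many blow up areas}

For large $N$, we take
\[
P=\frac{\log N}{80\,\eps}.
\]
Our clock has states $0,\dots,N-1$. It jumps from $j$ to $j+1$ modulo $N$ at rate $N/P$, and $\ell(j)=V_{jP/N}$.

Run this chain from $0$ at speed $1$, and consider $\dot x=zB_{\ell(\xi_t)}x$. Let $S_k(z)$ be the propagator over the first $k$ turns of the ring. It is a product of $k$ independent copies of $S_1(z)$, and a turn has mean duration $P$. By the Furstenberg--Kesten theorem, the top Lyapunov exponent is
\begin{equation}\label{eq:fk}
\Gamma_N(z)=\lim_{k\to\infty}\frac{\dE\log\|S_k(z)\|}{kP}=\inf_{k\geq1}\frac{\dE\log\|S_k(z)\|}{kP}.
\end{equation}
We have $0\leq\Gamma_N(z)\leq b|z|$. The limit is decreasing along the powers of $2$, so $\Gamma_N$ is subharmonic on $\dC$. For $z>0$, a change of time gives
\begin{equation}\label{eq:change}
\chi(1/z)=-a+\Gamma_N(z)/z.
\end{equation}

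\begin{lem}\label{lem:approx}
There are events $\Omega_N$ with $\dP(\Omega_N)\to1$ such that, for $k=1,2$ and locally uniformly in $z\in\dC$,
\[
\|\Phi_z^V(kP,0)\|\leq P^Ce^{kP\bar\Gamma(z)},\qquad
\|S_k(z)-\Phi_z^V(kP,0)\|\leq P^CN^{-1/4}e^{kP\bar\Gamma(z)}\ \text{ on }\Omega_N,
\]
and $\dE[\mathbf 1_{\Omega_N^c}\log\|S_k(z)\|]=o(P)$.
\end{lem}

\begin{proof}
Let $\lambda_z(t)$ equal $\Gamma_{v_j}(z)$ when $V$ follows $v_j$, and $0$ in the last block. Applying \eqref{eq:floquet} in each block gives
\begin{equation}\label{eq:blocks}
\|\Phi_z^V(t,t')\|\leq P^C\exp\int_{t'}^t\lambda_z\qquad(0\leq t'\leq t\leq2P).
\end{equation}
This contains the first claim.

Cut each of $[0,P)$ and $[P,2P)$ into at most $CP$ intervals on which $V$ is constant, and call their lengths $\tau_l$. Let $\tilde\tau_l$ be the time spent by the ring, during the corresponding turn, in the corresponding states. Its mean is within $P/N$ of $\tau_l$ and its variance is at most $P^2/N$. Let $\Omega_N$ be the event that $|\tilde\tau_l-\tau_l|\leq N^{-1/4}$ for all $l$. Chebyshev's inequality gives $\dP(\Omega_N)\to1$.

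On $\Omega_N$, each factor of $S_k(z)$ can be written $e^{z\tilde\tau_lB}=e^{z\tau_lB}(\Id+\Delta_l)$, with $B\in\{B_0,B_1\}$ and $\|\Delta_l\|\leq CN^{-1/4}$. We expand the product. At most $(CP)^j$ terms contain exactly $j$ of the matrices $\Delta_l$. In such a term, they separate $j+1$ propagators of $V$ over consecutive intervals covering $[0,kP]$. By \eqref{eq:blocks}, the term has norm at most
\[
P^{C(j+1)}(CN^{-1/4})^je^{kP\bar\Gamma(z)}.
\]
Summing over $j\geq1$ proves the second claim, since $P=O(\log N)$.

Finally, $P^{-1}\log\|S_k(z)\|$ lies between $0$ and $b|z|P^{-1}\sum_l\tilde\tau_l$, which is bounded in $L^2$. The Cauchy--Schwarz inequality gives the last claim.
\end{proof}

We use this lemma in \eqref{eq:fk} with $k=2$. As $N\to\infty$, it gives
\begin{equation}\label{eq:up}
\Gamma_N\leq\bar\Gamma+o(1)\quad\text{uniformly on }Z.
\end{equation}
At the points of Lemma \ref{lem:dip}, we have $\|S_2(z)\|\leq1+P^CN^{-1/4}e^{2P\bar\Gamma(z)}$ on $\Omega_N$. Since $\log N/(8P)=10\eps$, we get, uniformly over these points,
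\begin{equation}\label{eq:dips}
\Gamma_N(z)\leq\max(0,\bar\Gamma(z)-10\eps)+o(1).
\end{equation}
It remains to show that $\Gamma_N$ comes back up to $\bar\Gamma$ between most of them.

\begin{lem}\label{lem:meas}
As $N\to\infty$, $\Gamma_N$ converges to $\bar\Gamma$ in Lebesgue measure on $Z$.
\end{lem}

\begin{proof}
We first prove that $\Gamma_N(z)\to\bar\Gamma(z)$ when $\Im z>0$. On $\dC^2$, we use the coordinates $U=x_2+ix_1$ and $W=x_2-ix_1$, which do not change operator norms. The ratio $r=U/W$ solves
\[
\dot r=iz\big(2cr+s\sigma(1+r^2)\big).
\]
On the circle $|r|=1$, this gives $\frac d{dt}\log|r|\leq-2\Im z/b<0$. By continuity, this derivative is also negative on some circle $|r|=r_0<1$. Every propagator $M=(m_{jk})$, whatever the control, therefore preserves the cones $|U|\leq|W|$ and $|U|\leq r_0|W|$.

The first cone shows that, for $|r|\leq1$, the number $m_{21}r+m_{22}$ is nonzero and $|m_{11}r+m_{12}|\leq|m_{21}r+m_{22}|$. Hence $|m_{21}|\leq|m_{22}|$ and $\|M\|\leq3|m_{22}|$. On the second cone, $M$ thus multiplies $|W|$ by at least $\kappa\|M\|$, where $\kappa=(1-r_0)/3$. For any propagators $M_1,\dots,M_k$, it follows that
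\begin{equation}\label{eq:super}
\|M_k\cdots M_1\|\geq\kappa^k\|M_k\|\cdots\|M_1\|.
\end{equation}

Applied to the turns of the ring, \eqref{eq:super} gives $\Gamma_N(z)=P^{-1}\dE\log\|S_1(z)\|+O(1/P)$. Applied to the $n+2$ blocks of $V$, together with \eqref{eq:floquet}, it gives $\|\Phi_z^V(P,0)\|\geq C^{-1}e^{P\bar\Gamma(z)}$. Lemma \ref{lem:approx} with $k=1$ now yields $\Gamma_N(z)\to\bar\Gamma(z)$.

To return to the real axis, let $\phi\geq0$ be smooth and supported in $Z$. For $|y|<1$, put
\[
g_N(y)=\int\phi(x)\Gamma_N(x+iy)\,dx.
\]
If $\Gamma_N$ were smooth, subharmonicity would give $g_N''(y)\geq-\int\phi''(x)\Gamma_N(x+iy)\,dx\geq-2C$, with $C$ independent of $N$. The radial mollifications of $\Gamma_N$ are smooth, subharmonic, and decrease to $\Gamma_N$ everywhere. So $g_N(y)+Cy^2$ is convex in all cases, and
\[
g_N(0)\geq2g_N(y)-g_N(2y)-2Cy^2\qquad(0<y<1/2).
\]
We let $N\to\infty$ and then $y\to0$. By dominated convergence and the continuity of $\bar\Gamma$, we obtain $\liminf\int\phi\,\Gamma_N\geq\int\phi\,\bar\Gamma$. With \eqref{eq:up}, this implies $\int\phi\,|\Gamma_N-\bar\Gamma|\to0$. Since $\phi$ is arbitrary, the lemma follows.
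\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii) and (iii)]
(ii) The interval $Z$ contains $\lfloor\delta\theta P/\pi\rfloor$ consecutive closed cells of length $\pi/(\theta P)$. Each cell contains a point $z\leq2$ given by Lemma \ref{lem:dip}. By \eqref{eq:plateau}, \eqref{eq:change} and \eqref{eq:dips}, all these points satisfy
\[
\chi(1/z)\leq\max(-a,-2\eps)+o(1)<0
\]
for large $N$. In the variable $z$, a blow up area therefore meets at most two cells.

By \eqref{eq:plateau} and Lemma \ref{lem:meas}, the set of $z\in Z$ with $\chi(1/z)<\eps$ has measure $o(1)$. So all but $o(P)$ cells meet an area of height at least $\eps$. Hence
\[
K_N(\eps)\geq(1-o(1))\frac{\delta\theta P}{2\pi}=(1-o(1))\frac{\delta\theta}{160\pi}\,\frac{\log N}{\eps},
\]
and $\delta$ and $\theta$ depend only on $b$ and $q$.

(iii) If the labelling is constant, then $\chi=-a$. Otherwise we use \cite[Proposition 4.1]{cmms}. For an irreducible chain and matrices with no common nontrivial invariant subspace, it states that the Lyapunov exponent is strictly smaller than the maximal deterministic growth rate $\lambda$, unless the matrices minus $\lambda\Id$ are skew-symmetric in a common basis. Here $B_0$ has no real eigenvector, and $B_0-a_*\Id$ has nonzero trace. Thus $\chi(\beta)<a_*-a\leq\eps$ for every $\beta$.
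\end{proof}

\section{Behaviour of a general planar switched system}

We now prove Theorem \ref{th:gen}. Replacing each $M_j$ by its traceless part shifts $\chi$ by a constant. It does not increase the norms, because the traceless part of $M$ is $\frac12(M-\operatorname{adj}M)$. So we assume that the $M_j$ are traceless, and then $0\leq\chi\leq1$. The flows may now turn in different directions, but a part of Lemma \ref{lem:F} remains true.

\begin{lem}\label{lem:harm}
The function $x\mapsto\chi(e^{-x})$ extends to a nonnegative harmonic function on the strip $|y|<\pi/N$.
\end{lem}

\begin{proof}
In polar coordinates, $\dot\Theta+i\dot R/R=c(\xi)+s(\xi)e^{2i\Theta}$, where $c:E\to\dR$ and $s:E\to\dC$ now depend on the state. We start with $R_0=1$, with $\xi_0$ of law $p$, and with $\Theta_0$ uniform and independent of the chain. For $\kappa>0$, put
\[
m_k(j)=\kappa\int_0^\infty e^{-\kappa t}\,\dE[e^{2ik\Theta_t}\mid\xi_t=j]\,dt,\qquad f_k=\frac{m_k}{\sqrt k}\quad(k\geq1).
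\]
Given the path of the chain, the propagator $\Phi_t$ acts on $e^{2i\Theta}$ as an automorphism $g_t$ of the unit disc, and $1-|g_t(0)|^2\geq\|\Phi_t\|^{-2}\geq e^{-2t}$. The conditional mean of $e^{2ik\Theta_t}$ is $g_t(0)^k$, and $\sum_k|g_t(0)|^{2k}/k\leq2t$. By Jensen's inequality, $f\in\mathcal H$.

The computation that led to \eqref{eq:rec} now gives $T_\beta f=-\tilde s$, where $\tilde s=(\bar s,0,0,\dots)$ and
\[
T_\beta=\mathcal J+i\kappa+i\beta L,\qquad
(\mathcal Jf)_k=2kcf_k+\sqrt{k(k+1)}\,sf_{k+1}+\sqrt{k(k-1)}\,\bar sf_{k-1}.
\]
The operator $\mathcal J$ is a direct sum of $N$ Hermitian Jacobi matrices whose off-diagonal entries are $O(k)$. By Carleman's criterion \cite[Chapter 1]{akh}, it is self-adjoint on its maximal domain, which contains $f$.

For complex $\beta$ with $|\arg\beta|<\pi/N$, Lemma \ref{lem:sector} shows that the bounded operator $i\kappa+i\beta L$ has imaginary part at least $\kappa$. So $T_\beta$ is invertible, and
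\[
h_\kappa(\beta)=-\Im\DP{T_\beta^{-1}\tilde s,\tilde s}
\]
is harmonic and nonnegative on this sector. For real $\beta>0$,
\[
h_\kappa(\beta)=\Im\sum_jp_js(j)m_1(j)=\kappa^2\int_0^\infty e^{-\kappa t}\,\dE\log R_t\,dt.
\]
Since $\Theta_0$ is uniform, $\dE\log R_t$ is within $\log2$ of $\dE\log\|\Phi_t\|$. Hence $h_\kappa(\beta)\to\chi(\beta)$ as $\kappa\to0$. By Harnack's inequality, a subsequence of $(h_\kappa)$ converges locally uniformly on the sector. Its limit gives the required extension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Multiplying $Q$ by a constant, we may assume that the interval is $[1/2,1]$. Put $\Gamma(z)=z\chi(1/z)$. It is enough to prove that $\int_1^2|\Gamma'|\leq C\log N$. All the constants below are absolute.

By Lemma \ref{lem:harm} and the derivative estimates for nonnegative harmonic functions, $|\Gamma''|\leq CN^2$ on $[1,3]$. With $d=N^{-2}$, we deduce
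\begin{equation}\label{eq:diff}
|\Gamma'(z)|\leq\frac{|\Gamma(z+d)-\Gamma(z)|}{d}+C\qquad(1\leq z\leq2).
\end{equation}

On the other hand, $\Gamma(z)$ is the top exponent of $\dot x=zM_{\xi_t}x$ when the chain is stationary with generator $Q$. As in Section 5, it extends to a subharmonic function on $\dC$, with $0\leq\Gamma(z)\leq|z|$. Its Riesz decomposition on the disc $|z|<4$ reads
\[
\Gamma(z)=\int\log|z-w|\,\nu(dw)+H(z).
\]
The positive measure $\nu$ has mass at most $C$, as one sees by testing $\Delta\Gamma$ against a cutoff function. The harmonic function $H$ then has $L^1$ norm at most $C$, so $|\nabla H|\leq C$ for $|z|\leq3$. For every $w\in\dC$,
\[
\int_1^2\Big|\log\frac{|z+d-w|}{|z-w|}\Big|\,dz\leq2\int_{-1/2}^{1/2}\log\Big(1+\frac d{|t|}\Big)dt\leq Cd\log\frac1d.
\]
Integrating \eqref{eq:diff} therefore gives $\int_1^2|\Gamma'|\leq C\log N$.

For the rings of Section 5, with $a$, $b$ and $\eps$ fixed, the total variation of $\chi$ on $[1/2,1]$ is at least a positive constant times $\log N$ for large $N$. Dividing the matrices and the speeds by $a+b$ brings the norms below $1$. This shows that the order is optimal.
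\end{proof}

\end{document}
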